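\documentclass[a4paper]{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb, enumerate}

\renewenvironment{proof}{{\bfseries Proof:}}{\qed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\bR{\mathbb{R}}
\def\bC{\mathbb{C}}
\def\bE{\mathbb{E}}
\def\bZ{\mathbb{Z}}
\def\cL{\mathcal{L}}
\def\cV{\mathcal{V}}
\def\cW{\mathcal{W}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cS{\mathcal{S}}
\def\cC{\mathcal{C}}
\def\cU{\mathcal{U}}
\def\eps{\varepsilon}
\def\dist{\operatorname{dist}}

\begin{document}
\title{Markovian Nash Values for Stochastic Differential Games with Ergodic and Discounting Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
\noindent We study games in which $n\ge2$ players add a bounded drift to a dissipative, nondegenerate diffusion and pay bounded costs. Each player has a discount rate in $[0,1]$, where rate zero stands for the ergodic cost. Under the generalised Isaacs condition with continuous Hamiltonians, and with no restriction on the dimension of the state, we determine exactly how the set of Markovian equilibrium values can depend on the rates. The possible correspondences are the projections to $\bR^n$ of the fixed point sets of bounded continuous families of maps of $\bR^{n+3}$. The three extra variables can be removed for all $n$-player games if and only if $n$ is $2$, $4$ or $8$. For two players, we classify the sets of ergodic values together with their vanishing discount limits, which can depend on who discounts.

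\noindent MSC: 91A15, 49N70, 60H10, 55M20

\noindent Keywords: Ergodic games, Nash equilibrium, BSDE, vanishing discount, Hopf invariant
\end{abstract}

\section{Introduction}
In a stochastic differential game with infinite horizon, a player may either discount future costs or average them over time. Feedback equilibria for non zero-sum games of the second, ergodic, kind go back to Borkar and Ghosh \cite{BG} and Bensoussan and Frehse \cite{BF}. Cohen and Fedyashov \cite{CF} approached them through the ergodic backward stochastic differential equations (EBSDEs) of Fuhrman, Hu and Tessitore \cite{FHT} and Debussche, Hu and Tessitore \cite{DHT}. They also let an ergodic player face a discounting one, and found that along a sequence of vanishing rates the values tend to those of the ergodic game. This invites a question. Does the limit depend on which player discounts? More generally, if every player has his own rate, in what ways can the set of Markovian values depend on these rates?

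For finitely many states and actions, games between an averaging and a discounting player were studied by Flesch, Thuijsman and Vrieze \cite{FTV}, and Renault and Ziliotto \cite{RZ} proved that the set of stationary equilibrium payoffs converges as a common rate vanishes. Vigeral \cite{V} showed that convergence can fail with compact action sets, in an example with absorbing states. When strategies have memory, unequal patience enlarges the set of payoffs of a repeated game (Lehrer and Pauzner \cite{LP}), and ergodic diffusion games can have many equilibrium payoffs (Cardaliaguet and Rainer \cite{CR}). Uniqueness results for ergodic games have recently been obtained under monotonicity conditions, by Redaelli \cite{R} in a linear-quadratic setting and by Cohen and Zitridis \cite{CZ} for open loop controls. We know of no description of what can happen to the Markovian values without such conditions.

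We give a complete description in the framework of \cite{CF}: dissipative nondegenerate dynamics in any dimension, bounded costs and controlled drifts, and the generalised Isaacs condition with continuous Hamiltonians. For rates in $[0,1]$, we show that the values of an $n$-player game are always given by a continuous fixed point equation in $n+3$ real unknowns, $n$ of which are the values themselves. Conversely, for $n\ge2$ every such equation with bounded right hand side comes from a smooth game, in which each player steers his own Ornstein--Uhlenbeck process and the players interact only through the state. We then ask whether $n$ equations in the $n$ values alone are always enough, and find that they are precisely when $n=2$, $4$ or $8$. The last section returns to two asymmetric players. The limit sets obtained by letting one or the other player discount must meet a common connected component of the set of ergodic values, and apart from the obvious conditions this is the only restriction.

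These results are in the spirit of the realisation theorems of Mas-Colell \cite{MC} for exchange economies and Datta \cite{Da} for finite games. The reduction to finitely many unknowns starts from Dold's idea \cite{Do} that a family of fixed point problems has an index in stable cohomotopy. The link between double points and Hopf invariants, which produces the numbers $2,4,8$, is also classical (see Koschorke and Sanderson \cite{KS}). In building games we borrow from Pol\'a\v{c}ik \cite{P} the device of recovering a finite dimensional parameter from the gradient of a solution. The main work there is to do this with convex costs, and to exclude every solution other than the intended ones.

\section{Setup}

Let $W$ be a Brownian motion in $\bR^N$. Without control, the state follows
\[
	dX_t = (AX_t + F(X_t))dt + \sigma dW_t, \qquad X_0 = x_0,
\]
and we write $\cL$ for its generator.

\begin{assumption}\label{A1}
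There is $\mu>0$ with $\langle Ax,x\rangle\le-\mu\|x\|^2$ for all $x$. The map $F$ is bounded and Lipschitz, and $\sigma$ is invertible.
\end{assumption}

There are $n\ge 2$ players. Player $i$ picks a predictable process $u^i$ with values in a separable metric space $\cU_i$. The profile $u=(u^1,\dots,u^n)$ acts by a Girsanov change of measure on each $[0,T]$, which adds the drift $\sigma R(u_t)$ to $X$. We write $\bE^{u,T}$ for the resulting expectation. Given a vector of rates
\[
	\alpha\in B:=[0,1]^n,
\]
player $i$ minimises
\[
	J^i(u)=\begin{cases}
	\displaystyle\alpha_i\int_0^\infty e^{-\alpha_it}\,\bE^{u,t}[L_i(X_t,u_t)]\,dt, & \alpha_i>0,\\[3mm]
	\displaystyle\limsup_{T\to\infty}\frac1T\int_0^T\bE^{u,t}[L_i(X_t,u_t)]\,dt, & \alpha_i=0.
	\end{cases}
\]
His Hamiltonian is $H_i(x,z_i,u)=z_iR(u)+L_i(x,u)$.

\begin{assumption}\label{A2}
The maps $R$ and $L_i$ are bounded and measurable. We are given a measurable map $u^*(x,z)$, where $z=(z_1,\dots,z_n)$, such that for each $i$:
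\begin{enumerate}[(i)]
\item $H_i^*(x,z):=H_i(x,z_i,u^*(x,z))\le H_i(x,z_i,u)$ whenever $u$ differs from $u^*(x,z)$ only in its $i$-th entry;
\item $H_i^*(x,\cdot)$ is continuous for every $x$.
\end{enumerate}
\end{assumption}

By a \emph{game} we mean data satisfying Assumptions \ref{A1} and \ref{A2}, in any dimension $N$. Let $\cW$ be the class of functions which lie in $W^{2,p}_{loc}(\bR^N)$ for all $p<\infty$ and which, with their gradients, have polynomial growth. We look for $(y,\lambda)\in\cW^n\times\bR^n$ solving
\begin{equation}\label{sys}
	\cL y_i+H_i^*(x,\nabla y_1\sigma,\dots,\nabla y_n\sigma)=\alpha_iy_i+\lambda_i,\qquad y_i(x_0)=0,\qquad i=1,\dots,n.
\end{equation}
By the It\^o--Krylov formula, $Y^i_t=y_i(X_t)$ and $Z^i_t=\nabla y_i(X_t)\sigma$ then satisfy
\[
	Y^i_t=Y^i_T+\int_t^T[H_i^*(X_s,Z_s)-\alpha_iY^i_s-\lambda_i]\,ds-\int_t^TZ^i_s\,dW_s .
\]
For $\alpha=0$ this is the system of EBSDEs in \cite{CF}. For $n=2$ and $\alpha_1=0<\alpha_2$ it is the asymmetric system in \cite[Section 4]{CF}, with the second component shifted by $\lambda_2/\alpha_2$. The verification arguments given there show that $u^*(X_t,Z_t)$ is a Nash equilibrium, at which $J^i=\lambda_i$.

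\begin{definition}
The \emph{value correspondence} of a game assigns to $\alpha\in B$ the set $\cV(\alpha)$ of those $\lambda\in\bR^n$ for which \eqref{sys} has a solution $y\in\cW^n$.
\end{definition}

Our examples will have the following special form.

\begin{definition}
A game is \emph{separated} if the state splits as $x=(x^1,\dots,x^n)$, the controlled dynamics are
\[
	dX^i_t=K(u^i_t-X^i_t)\,dt+\sqrt K\,dW^i_t,\qquad X_0=0,
\]
with $K>0$ and independent Brownian motions $W^i$, each $u^i$ takes values in a compact convex set $U$, and $L_i=L_i(x,u^i)$ is smooth, bounded with all its derivatives, and uniformly convex in $u^i$.
\end{definition}

In a separated game, the action minimising $H_i$ is unique, does not depend on the other actions, and is Lipschitz in $z_i$. So Assumption \ref{A2} holds, with no choice in $u^*$.

\begin{definition}
Let $k\ge n$. A map $\cV$ from $B$ to the subsets of $\bR^n$ is \emph{$k$-representable} if there is a bounded continuous $f:\bR^k\times B\to\bR^k$ such that
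\begin{equation}\label{rep}
	\cV(\alpha)=\{(m_1,\dots,m_n): m\in\bR^k,\ f(m,\alpha)=m\}\qquad\text{for all }\alpha\in B.
\end{equation}
\end{definition}

Appending a zero component to $f$ shows that a $k$-representable map is $(k+1)$-representable. The case $k=n$ says that the values solve a closed equation $\lambda=f(\lambda,\alpha)$, and that this equation has no other solutions.

\section{Value correspondences and fixed point equations}

We identify the value correspondences in two stages. First we show that each of them is representable, with a bound on $k$. Then we construct a separated game from any given representation.

\subsection{Games as fixed point problems}

We start with a linear equation.

\begin{lemma}\label{Llin}
Let $b:\bR^N\to\bR^N$ and $c:\bR^N\to\bR$ be measurable and bounded by $M$, and let $\rho\in[0,1]$. Then
\[
	\cL y+\nabla y\,b+c=\rho y+\lambda,\qquad y(x_0)=0,
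\]
has exactly one solution in $\cW\times\bR$. It satisfies $|\lambda|\le M$ and $|y(x)|+\|\nabla y(x)\|\le C(1+\|x\|^3)$. The constant $C$, and a bound for the $W^{2,p}$ norm of $y$ on each ball, depend on $b,c,\rho$ only through $M$.
\end{lemma}

\begin{proof}
Suppose first that $b,c$ are Lipschitz and $\rho>0$. Let $P^b_t$ be the semigroup of $\cL^b=\cL+b\cdot\nabla$. By \cite[Theorem 2.4]{DHT},
\[
	|P^b_tc(x)-P^b_tc(x')|\le C(1+\|x\|^2+\|x'\|^2)e^{-\eta t}\sup|c|,
\]
where $C,\eta>0$ depend on $b$ only through its supremum norm. A solution is therefore given by
\[
	y=\int_0^\infty e^{-\rho t}\big(P^b_tc-P^b_tc(x_0)\big)dt,\qquad\lambda=\rho\int_0^\infty e^{-\rho t}P^b_tc(x_0)\,dt,
\]
and $|y(x)|\le C(1+\|x\|^2)$. The interior estimate \cite[Theorem 9.11]{GT} gives the $W^{2,p}$ bounds. Applied after rescaling the ball of radius $(1+\|x\|)^{-1}$ about $x$, it also gives the gradient bound. Existence in general follows by mollifying $b,c$, approximating $\rho$ by positive rates, and passing to a subsequence.

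For uniqueness, let $\cL^by=\rho y+\lambda$ with $y\in\cW$ nonconstant. After adding a constant to $y$ and changing its sign if necessary, we have $(\cL^b-\rho)y\ge0$ and $\sup y>0$. Take $V=1+\|x\|^{2j}$ with $j$ so large that $y/V\to0$ at infinity. Outside some ball, $\cL^bV\le0$. Applying the weak maximum principle there to $y-\eps V$ and letting $\eps\to0$, we see that $y$ attains its supremum. This contradicts the strong maximum principle \cite[Theorem 9.6]{GT}. Hence two solutions differ by a constant, which is zero by the normalisation, and they have the same $\lambda$.
\end{proof}

\begin{lemma}\label{Lfix}
For every game there are a continuous map $\Phi:\ell^2\times B\to\ell^2$ with relatively compact range and a bounded continuous map $\Lambda:\ell^2\to\bR^n$, such that $\cV(\alpha)=\{\Lambda(c):\Phi(c,\alpha)=c\}$ for all $\alpha\in B$.
\end{lemma}

\begin{proof}
We use a continuous version of the decomposition in \cite[Lemma 2]{CF}. Since $|H_i^*|\le C(1+\|z_i\|)$, the functions
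\[
	b_i=\frac{H_i^*\,\sigma z_i^\top}{1+\|z_i\|^2},\qquad c_i=\frac{H_i^*}{1+\|z_i\|^2}
\]
are bounded by some $M$. They are continuous in $z$, and $H_i^*=\nabla y_i\,b_i+c_i$ when $z_i=\nabla y_i\sigma$.

Let $\cC$ be the closed convex hull, in $(C^1_{loc}\times\bR)^n$, of all $n$-tuples of solutions given by Lemma \ref{Llin} with this $M$. It is compact, by the Sobolev embedding. For $(y,\lambda)\in\cC$, let the $i$-th component of $\Phi((y,\lambda),\alpha)$ be the solution from Lemma \ref{Llin} with rate $\alpha_i$ and coefficients $b_i,c_i$ evaluated at $(x,\nabla y(x)\sigma)$. The fixed points of $\Phi(\cdot,\alpha)$ are exactly the solutions of \eqref{sys}. If the arguments of $\Phi$ converge, then the coefficients converge boundedly and pointwise. Every limit point of the images then solves the limiting equations, so $\Phi$ is continuous by uniqueness. Put $\Lambda(y,\lambda)=\lambda$.

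Countably many continuous linear functionals separate the points of $\cC$, so we may identify $\cC$ with a compact convex subset of $\ell^2$. We extend $\Phi$ and $\Lambda$ by composing with the nearest point projection onto $\cC$.
\end{proof}

\subsection{A detour through homotopy theory}

We write $\Sigma$ for suspension, $[\cdot,\cdot]$ for homotopy classes, and $\iota$ for the generator of the top integral cohomology of a sphere. We need the following classical facts; see Hatcher \cite{H} for (T1), (T2) and the Hopf bundles.

\begin{enumerate}[(T1)]
\item (Freudenthal.) If $\Pi$ is a finite complex of dimension at most $2r-1$, then suspension $[\Pi,S^r]\to[\Sigma\Pi,S^{r+1}]$ is onto.
\item (James.) The loop space $\Omega S^{n+1}$ is weakly equivalent to a complex $S^n\cup e^{2n}\cup e^{3n}\cup\cdots$. For even $n$, the square of the generator of $H^n$ is twice a generator of $H^{2n}$.
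\item (Serre \cite{S}.) For odd $r$ and $j>r$, the group $\pi_j(S^r)$ is finite.
\item For $n=2,4,8$ there is a Hopf bundle $S^{2n-1}\to S^n$ with fibre $S^{n-1}$. For every other $n\ge2$, no continuous map $S^{n-1}\times S^{n-1}\to S^{n-1}$ has degree $\pm1$ on both factors (Adams \cite{A}).
\end{enumerate}

\begin{lemma}\label{Ltop}
Let $\Phi:\ell^2\times B\to\ell^2$ be continuous with relatively compact range, and let $\Lambda:\ell^2\to\bR^k$ be bounded and continuous. Suppose either that $k$ is even and $k\ge n+2$, or that $k=n\in\{2,4,8\}$. Then
\[
	G:=\{(\Lambda(c),\alpha):\Phi(c,\alpha)=c\}
\]
equals $\{(m,\alpha):f(m,\alpha)=m\}$ for some bounded continuous $f:\bR^k\times B\to\bR^k$.
\end{lemma}

\begin{proof}
By scaling, assume that $\|\Phi\|\le1/4$ and $\|\Lambda\|\le1/2$. The set $G$ is compact, and nonempty by Schauder's theorem. Put
\[
	\mathbb X=[-1,1]^k\times B,\qquad \Pi_0=\partial[-1,1]^k\times B.
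\]
Using dyadic cubes, choose compact polyhedra $\Pi_0\subset\Pi_1\subset\cdots\subset\mathbb X\setminus G$ whose interiors relative to $\mathbb X$ cover $\mathbb X\setminus G$. Our aim is to extend the map $\theta_0(m,\alpha)=m/\|m\|$ from $\Pi_0$ to a continuous map $\mathbb X\setminus G\to S^{k-1}$.

\emph{Step 1: a cohomology class.} Let $\Phi_\nu$ be $\Phi$ followed by projection onto the first $\nu$ coordinates, so that $\Phi_\nu\to\Phi$ uniformly. Let $\chi(c)=\min(1,2-2\|c\|)$. For $c$ in the closed unit ball $D^\nu$ of $\bR^\nu$, set
\[
	\Theta_\nu(c,m,\alpha)=\big(c-\chi(c)\Phi_\nu(c,\alpha),\ \chi(c)(m-\Lambda(c))\big)\in\bR^\nu\times\bR^k .
\]
At a zero of $\Theta_\nu$ we have $\|c\|\le1/4$, hence $c=\Phi_\nu(c,\alpha)$ and $m=\Lambda(c)$. Fix $j$. By compactness, there is $\eta>0$ such that
\begin{equation}\label{near}
	\|c-\Phi(c,\alpha)\|\le\eta\quad\Longrightarrow\quad(\Lambda(c),\alpha)\notin\Pi_j .
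\end{equation}
So for large $\nu$, the map $\Theta_\nu$ has no zero on $D^\nu\times\Pi_j$. As it equals $(c,0)$ when $\|c\|=1$, its normalisation defines a map on the join,
\begin{equation}\label{join}
	S^{\nu-1}*\Pi_j=\Sigma^\nu\Pi_j\longrightarrow S^{\nu+k-1}.
\end{equation}
Pulling back $\iota$ and undoing the suspension isomorphisms, we get a class $v_j\in H^{k-1}(\Pi_j;\bZ)$.

This class is the same for all large $\nu$. Indeed, by \eqref{near} we can deform $\Phi_{\nu+1}$ linearly to $\Phi_\nu$ in the formula for $\Theta_{\nu+1}$ without creating zeros. The resulting map preserves the coordinate $c_{\nu+1}$ and equals $\Theta_\nu$ where $c_{\nu+1}=0$. It is therefore homotopic to the suspension of \eqref{join}. In particular, $v_{j+1}$ restricts to $v_j$. Over $\Pi_0$ we can shrink $\Phi_\nu$ and $\Lambda$ linearly to zero without creating zeros, so $v_0=\theta_0^*\iota$.

\emph{Step 2: each $v_j$ equals $\theta^*\iota$ for some $\theta:\Pi_j\to S^{k-1}$.} Write $\Pi=\Pi_j$. As a compact polyhedron in $\bR^{k+n}$, it collapses onto a complex of dimension at most $k+n-1$. If $k\ge n+2$, this is at most $2(k-1)-1$. By (T1), the map \eqref{join} is then homotopic to the $\nu$-fold suspension of a map $\theta$, as required.

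Now let $k=n\in\{2,4,8\}$. Here (T1) only takes us down to a map $\Sigma^2\Pi\to S^{n+1}$. Its adjoint $g:\Sigma\Pi\to\Omega S^{n+1}$ pulls back a generator of $H^n$ to the suspension of $v_j$. Up to homotopy, $\Sigma\Pi$ has dimension at most $2n$. By (T2), the only obstruction to deforming $g$ into $S^n$ is therefore the pullback $o$ of a generator of $H^{2n}$, and $2o$ is a cup square. Cup products of positive degree vanish in a suspension, so $2o=0$. By Alexander duality,
\[
	H^{2n}(\Sigma\Pi)\cong H^{2n-1}(\Pi)\cong\tilde H_0(S^{2n}\setminus\Pi)
\]
has no torsion. Thus $o=0$, and we may assume that $g$ maps into $S^n$.

Regard $g$ as a map on the cone over $\Pi$ which sends the base $\Pi$ to a point. The cone is contractible, so $g$ lifts to the Hopf bundle. The lift restricts to a map $\theta$ from $\Pi$ to a fibre $S^{n-1}$. Both arrows in
\[
	H^{n-1}(S^{n-1})\longrightarrow H^n(S^{2n-1},S^{n-1})\longleftarrow H^n(S^n,\mathrm{point})
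\]
are isomorphisms, so $\theta^*\iota=\pm v_j$. A reflection corrects the sign.

\emph{Step 3: passing to the limit.} In both cases $k-1$ is odd. By (T3) and obstruction theory, only finitely many classes in $[\Pi_j,S^{k-1}]$ pull $\iota$ back to $v_j$. These finite sets are nonempty by Step 2, and restriction maps each into the preceding one. By K\"onig's lemma there is a compatible sequence of classes. Since $\Pi_0$ is homotopy equivalent to $S^{k-1}$, the first of them is the class of $\theta_0$. The homotopy extension property now lets us extend $\theta_0$ successively over $\Pi_1,\Pi_2,\dots$, giving a continuous $\theta:\mathbb X\setminus G\to S^{k-1}$.

On $\mathbb X$, define
\[
	f(m,\alpha)=m-\dist((m,\alpha),G)\,\theta(m,\alpha),
\]
with $f=m$ on $G$. For $\|m\|_\infty>1$, put $f(m,\alpha)=f(m/\|m\|_\infty,\alpha)$. On $\Pi_0$ we have $f(m,\alpha)=tm$ for some $t<1$, so this extension adds no fixed points.
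\end{proof}

\begin{theorem}\label{Tnec}
The value correspondence of every $n$-player game is $(n+3)$-representable. If $n\in\{2,4,8\}$, it is $n$-representable.
\end{theorem}

\begin{proof}
Combine Lemmas \ref{Lfix} and \ref{Ltop}. For the first claim, let $k$ be the even one of $n+2$ and $n+3$, and pad $\Lambda$ with zeros.
\end{proof}

\subsection{Games with prescribed values}

We turn to the converse, and first describe the idea. The players sit in a circle and pass on a message $\omega=(m,\alpha)$. A player receives the message as running costs concentrated in some small balls. This affects the gradient of his value function in a second set of balls, and hence his optimal control there. That control pushes a coordinate to which the next player is very sensitive, and so passes the message on. Each player overwrites the entry $\alpha_i$ with his true rate, and once in each circuit $m$ is replaced by $f(m,\alpha)$.

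Fix $k\ge n\ge 2$ and put $d=k+n$. Indices of players are read modulo $n$. The state of player $i$ is
\[
	x^i=(r^i,s^i),\qquad r^i\in\bR^d,\qquad s^i=(s^i_l)_{l\ne i}\in\bR^{n-1}.
\]
We write $e_1,\dots,e_d$ for the basis of $\bR^d$, set $e_0=0$, and write $\tilde e_l$ for the basis vectors of $\bR^{n-1}$. For a matrix $\zeta$ with rows $\zeta_1,\dots,\zeta_n\in\bR^N$, we denote by $p_{il}$ and $q_{il}$ the parts of $\zeta_i$ in the directions $r^l$ and $s^l$.

Let $P_t$ be the semigroup of $\cL_0=\frac12\Delta-x\cdot\nabla$, and $\gamma$ its invariant law. The kernel of $P_t$ is
\[
	\mathsf k_t(x,x')=\big(\pi(1-e^{-2t})\big)^{-N/2}\exp\Big(-\frac{\|x'-e^{-t}x\|^2}{1-e^{-2t}}\Big).
\]
Write $\|g\|_\eta=\sup_xe^{-\eta\|x\|}\|g(x)\|$. Differentiating the kernel gives $\|\nabla P_tg\|_\eta\le Ce^{-t}(1+t^{-1/2})\|g\|_\eta$, uniformly in $\eta\in[0,1]$. Hence, for $|\rho|\le1/2$,
\begin{equation}\label{Gbound}
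	\cG_\rho g:=\int_0^\infty e^{-\rho t}\nabla P_tg\,dt\quad\text{satisfies}\quad\|\cG_\rho g\|_\eta\le C\|g\|_\eta .
\end{equation}
For $g\in C_b(\bR^N)$, the function $w=\int_0^\infty e^{-\rho t}(P_tg-P_tg(0))dt$ has gradient $\cG_\rho g$ and solves
\begin{equation}\label{res}
	\cL_0w+g=\rho w+\gamma_\rho(g),\qquad w(0)=0,
\end{equation}
where $\gamma_\rho(g)=\int(g-\rho w)\,d\gamma$. Both $\cG_\rho$ and $\gamma_\rho$ are bounded linear maps on $C_b$, and depend smoothly on $\rho$. Conversely, suppose $w\in\cW$ solves $\cL_0w+g=\rho w+\text{const}$, with $0\le\rho\le1/2$ and $g$ of polynomial growth. Then $w-e^{-\rho T}P_Tw-\int_0^Te^{-\rho t}P_tg\,dt$ is constant in $x$, by the It\^o--Krylov formula. Differentiating and letting $T\to\infty$ gives $\nabla w=\cG_\rho g$.

Let $I_i=\{0,1,\dots,d\}\setminus\{k+i\}$. For $a\in I_i$, let $c_{ia}\in\bR^N$ be the unit vector along the coordinate $r^i_a$ if $a\ge1$, and along $s^i_{i+1}$ if $a=0$. Given $\eps\in(0,1/4)$, let $O_i$ be the union of the open balls of radius $\eps$ about the points $c_{ia}$, $a\in I_i$. In each ball choose a smooth, compactly supported probability density. Write $\langle g\rangle_{ia}$ for the mean of $g$ under this density, and $\theta_{ia}$ for $\kappa$ times the density. Finally, fix a smooth nondecreasing $\phi:\bR\to\bR$ with $\phi(t)=t$ on $[-2,2]$ and $\phi'$ compactly supported, and set
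\[
	\phi_i(x)=\sum_{l\ne i}\phi(s^l_i)-\kappa'\phi(r^i_{k+i}).
\]
The constants $\kappa,\kappa'$ are chosen in the next lemma.

\begin{lemma}\label{Lread}
There are $\kappa,\kappa'>0$, independent of $\eps$, such that for $x\in O_{i+1}$, $a\in I_i$ and bounded measurable $g$, the parts in the direction $r^i$ satisfy
\[
	[\cG_0(\theta_{ia}g)(x)]_{r^i}=\langle g\rangle_{ia}e_a+O(\eps)\sup|g|,\qquad
	[\cG_0(-\phi_i)(x)]_{r^i}=e_{k+i}+O(\eps).
\]
\end{lemma}

\begin{proof}
We have
\[
	\nabla_x\mathsf k_t(x,x')=\frac{2e^{-t}}{1-e^{-2t}}\,(x'-e^{-t}x)\,\mathsf k_t(x,x').
\]
For $x\in O_{i+1}$ and $x'\in O_i$ we have $\|x'-e^{-t}x\|\ge1/2$. So this expression and its derivatives in $(x,x')$ are $O(e^{-t})$ there. At the centres $x=c_{i+1,b}$ and $x'=c_{ia}$, the vector $x'-e^{-t}x$ has squared norm $1+e^{-2t}$, and its $r^i$ part is $e_a$. Integrating in $t$ gives a positive multiple of $e_a$, with a factor independent of $i,a,b$. We take $\kappa$ to be its reciprocal.

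Next, $[\nabla P_t(-\phi_i)(x)]_{r^i}=\kappa'e^{-t}(P_t\phi')(r^i_{k+i})\,e_{k+i}$, where $P_t$ now acts in one dimension. As $\|r^i\|<\eps$ on $O_{i+1}$, we take $1/\kappa'=\int_0^\infty e^{-t}(P_t\phi')(0)\,dt$.
\end{proof}

\begin{theorem}\label{Treal}
Let $k\ge n\ge2$, and let $f:\bR^k\times B\to\bR^k$ be bounded and continuous. There is a separated game, with $x^i\in\bR^{k+2n-1}$, whose value correspondence is given by \eqref{rep}. For each $\alpha\in B$, its solutions of \eqref{sys} are in one-to-one correspondence with the fixed points of $f(\cdot,\alpha)$.
\end{theorem}

\begin{proof}
\emph{Step 1: smoothing.} Extend $f$ to $\bR^k\times\bR^n$ by projecting the second variable onto $B$. Let $\mathcal Z$ be the closed set where $f(m,\alpha)=m$. Off $\mathcal Z$, choose a smooth $\hat f$ with $\|\hat f-f\|<\min(1,\|f-m\|)$. It is bounded and has no fixed points.

Take smooth $\beta_j\ge0$, $j\geq1$, with compact supports missing $\mathcal Z$, whose positivity sets cover the complement of $\mathcal Z$. Scale them so that $\beta_j$ and $\beta_j\hat f$ have $C^j$ norm at most $2^{-j}$. Let $\beta_0(m)\in[0,1]$ be smooth, zero near the closure of the range of $f$, and one for large $\|m\|$. With $\beta=\beta_0+(1-\beta_0)\sum_{j\ge1}\beta_j$, the map $(1-\beta)m+\beta\hat f$ is smooth and bounded, and its fixed point set is $\mathcal Z$.

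We may thus assume that $f$ is smooth on $\bR^d$. Multiplying all costs by a positive constant multiplies the values by that constant, so we may also assume that $f$ takes values in $[-1,1]^k$.

We use two small parameters, fixing first $\eps$ and then $\delta$. Constants in $O(\cdot)$ depend on neither, while those in $O_\eps(\cdot)$ may depend on $\eps$. We take $\delta$ so small that every $O_\eps(\delta)$ term below is at most $\eps$.

\emph{Step 2: the candidate solutions.} Define
\[
	Q_i(x,\zeta)=-\frac12\|p_{ii}\|^2-\frac{\delta^4}2\|q_{ii}\|^2-\sum_{l\ne i}\Big(p_{il}\cdot p_{ll}+\big(\delta^4q_{il}+\phi'(s^l_i)\tilde e_i\big)\cdot q_{ll}\Big).
\]
For $\omega=(m,\alpha)\in[-4,4]^d$, consider the following equation for $\zeta\in C_b(\bR^N;\bR^{n\times N})$:
\begin{equation}\label{family}
	\zeta_i=\cG_{\delta^4\alpha_i}\cS_i,\qquad\cS_i=\delta Q_i(\cdot,\zeta)-\alpha_i\phi_i+\sum_{a\in I_i}\mu_{ia}\theta_{ia}.
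\end{equation}
Here $\mu_{ia}=\omega_a$ for $a\ge1$, and $\mu_{i0}$ is the number for which $\gamma_{\delta^4\alpha_i}(\cS_i)=m_i$. It is well defined for small $\delta$, because the integrals $\int\theta_{ia}\,d\gamma$ lie between positive constants independent of $\eps$.

The right hand side of \eqref{family} is smooth in $(\zeta,\omega,\delta)$, and does not depend on $\zeta$ when $\delta=0$. The implicit function theorem gives a solution $\zeta^\omega\in C_b$ which is smooth in $(\omega,\delta)$ for $\delta$ near zero. We write $\cS_i^\omega$, $\mu_{ia}(\omega)$, $p^\omega_{il}$ and $q^\omega_{il}$ for the associated quantities. By \eqref{res}, $\zeta_i^\omega=\nabla w_i^\omega$, where
\begin{equation}\label{cand}
	\cL_0w_i^\omega+\cS_i^\omega=\delta^4\alpha_iw_i^\omega+m_i,\qquad w_i^\omega(0)=0 .
\end{equation}
Interior elliptic regularity, applied to \eqref{cand} and its $\omega$-derivatives, shows that $w_i^\omega(x)$ is smooth in $(x,\omega)$.

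When $\delta=0$, both $\zeta^\omega$ and $\mu_{ia}$ are linear in $\omega$, and the coefficients of $\mu_{ia}$ are $O(1)$. So for small $\delta$, the $\mu_{ia}$ have $C^1$ norm $O(1)$, and Lemma \ref{Lread} gives
\begin{equation}\label{id}
	p_{ii}^\omega(x)=\omega+O(\eps),\qquad D_\omega p_{ii}^\omega(x)=I+O(\eps),\qquad x\in O_{i+1}.
\end{equation}
Thus $\omega\mapsto p_{ii}^\omega(x)$ is injective on $[-4,4]^d$, and has a smooth inverse $\Omega_i(x,\cdot)$ on $(-3,3)^d$. For $x\in O_{i+1}$ and $p\in(-3,3)^d$, put
\[
	\Gamma_i(x,p)=q_{ii}^{\,\Omega_i(x,p)}(x).
\]

\emph{Step 3: the game.} The message to be sent to player $i$ is
\[
	M_{ia}(\omega)=\begin{cases}f_a(\omega),& i=1\text{ and }1\le a\le k,\\ \mu_{ia}(\omega),&\text{otherwise.}\end{cases}
\]
Let $\psi:\bR^d\to[0,1]$ be smooth, equal to one on $[-2,2]^d$, and compactly supported in $(-3,3)^d$. Set
\[
	G_i(x,p)=\psi(p)\sum_{a\in I_i}\theta_{ia}(x)\,M_{ia}\big(\Omega_{i-1}(x,p)\big),
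\]
extended by zero outside $O_i\times(-3,3)^d$. On $O_{l+1}\times(-3,3)^d$, define $\tau_l(x,p)\in\bR^{n-1}$ by the linear equations
\begin{equation}\label{tau}
	\tau_l\cdot\Big(\tilde e_i+\delta^4\big(q_{il}^\omega(x)-D_p\Gamma_l(x,p)\,p_{il}^\omega(x)\big)\Big)=\mathbf 1_{i=l+1}\,G_i(x,p),\qquad i\ne l,
\end{equation}
where $\omega=\Omega_l(x,p)$. Their matrix is $I+O_\eps(\delta^4)$. The function $\tau_l$ is smooth with compact support, and we extend it by zero. The $p$-derivatives of $\tau_l$ and $\Gamma_l$ of any fixed order are $O_\eps(1)$.

Let $\chi:\bR^{n-1}\to\bR^{n-1}$ be smooth and compactly supported, with $\chi(q)=q$ for $\|q\|\le1$. Define
\[
	h_l(x,p,q)=-\frac\delta2\|p\|^2-\frac{\delta^5}2\|q\|^2+\delta^2\chi\big(\delta^2(q-\Gamma_l(x,p))\big)\cdot\tau_l(x,p).
\]
The second derivatives of the last term in $(p,p)$, $(p,q)$ and $(q,q)$ are respectively $O_\eps(\delta^2)$, $O_\eps(\delta^4)$ and $O_\eps(\delta^6)$. In the variables $(\delta^{1/2}p,\delta^{5/2}q)$, the Hessian of $h_l$ is therefore $-I+O_\eps(\delta)$. It follows that
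\[
	\ell_l(x,u)=\max_{p,q}\big(h_l(x,p,q)-u\cdot(p,q)\big)
\]
is smooth and uniformly convex in $u$. It does not depend on $x$ outside a compact set.

Choose $b=O_\eps(1)$ with $\|\tau_l\|\le b-1$ for all $l$. Our separated game has
\[
	K=\delta^{-4},\qquad U=\{(u',u'')\in\bR^d\times\bR^{n-1}:\|u'\|\le\delta^{1/2},\ \|u''\|\le b\delta^4\},
\]
\[
	L_i(x,u^i)=\ell_i(x,u^i)-K\big(\cL_0\phi_i(x)+u^i\cdot\nabla_{x^i}\phi_i(x)\big).
\]
Here $\cL=K\cL_0$. The substitution $y_i=\phi_i+\delta^4w_i$ turns \eqref{sys} into
\begin{equation}\label{wsys}
	\cL_0w_i+\cH_i(x,\nabla w)-\alpha_i\phi_i=\delta^4\alpha_iw_i+\lambda_i,\qquad w_i(0)=0,
\end{equation}
where
\[
	\cH_i(x,\zeta)=\hat u^i\cdot(p_{ii},q_{ii})+\ell_i(x,\hat u^i)+\sum_{l\ne i}\hat u^l\cdot\big(p_{il},\ q_{il}+\delta^{-4}\phi'(s^l_i)\tilde e_i\big),
\]
and $\hat u^l$ minimises $u\cdot(p_{ll},q_{ll})+\ell_l(x,u)$ over $U$.

\emph{Step 4: fixed points give solutions.} Let $\varrho$ be a bound which depends only on $\eps$ and exceeds $\sup_\omega\|\zeta^\omega\|_0$. It will be fixed in Step 5. For $\|(p,q)\|\le\varrho$ and small $\delta$, the cutoff $\chi$ is inactive, and
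\[
	\nabla_ph_l=-\delta p+O_\eps(\delta^4),\qquad\nabla_qh_l=-\delta^5q+\delta^4\tau_l .
\]
This gradient lies in $U$. By Legendre duality it is the minimiser $\hat u^l$, and the minimum is $h_l$. Also, $\phi'(s^l_i)=1$ on the support of $\tau_l$. Hence, for $\|\zeta\|\le\varrho$,
\[
\begin{split}
	\cH_i={}&\delta Q_i+\delta^4(q_{ii}-\Gamma_i)\cdot\tau_i+\delta^4\sum_{l\ne i}(q_{ll}-\Gamma_l)\cdot(D_p\tau_l\,p_{il})\\
	&+\sum_{l\ne i}\tau_l\cdot\big(\tilde e_i+\delta^4(q_{il}-D_p\Gamma_l\,p_{il})\big),
\end{split}
\]
with $\tau_l,\Gamma_l$ evaluated at $(x,p_{ll})$. Together with \eqref{tau}, this has two consequences. First, on $\|\zeta\|\le\varrho$,
\begin{equation}\label{approx}
	\cH_i(x,\zeta)-G_i(x,p_{i-1,i-1})\ \text{ and its $\zeta$-derivative are }O_\eps(\delta).
\end{equation}
Secondly, let $\omega\in[-1,1]^d$ and $\zeta=\zeta^\omega(x)$. For $x\in O_{l+1}$ we then have $\psi(p_{ll})=1$, $\Omega_l(x,p_{ll})=\omega$ and $q_{ll}=\Gamma_l$. So for all $x$, with no error term,
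\begin{equation}\label{exact}
	\cH_i(x,\zeta^\omega(x))-\alpha_i\phi_i(x)=\cS_i^\omega(x)+\sum_{a\in I_i}\big(M_{ia}(\omega)-\mu_{ia}(\omega)\big)\theta_{ia}(x).
\end{equation}
If $\alpha\in B$ and $f(m,\alpha)=m$, the sum vanishes. By \eqref{cand}, $w^\omega$ then solves \eqref{wsys} with $\lambda=(m_1,\dots,m_n)$. Different fixed points give different solutions, by \eqref{id}.

\emph{Step 5: bounds on an arbitrary solution.} Let $\alpha\in B$, let $(w,\lambda)\in\cW^n\times\bR^n$ solve \eqref{wsys}, and put $\zeta=\nabla w$. Then
\begin{equation}\label{mild}
	\zeta_i=\cG_{\delta^4\alpha_i}\big(\cH_i(\cdot,\zeta)-\alpha_i\phi_i\big).
\end{equation}
The shape of $U$, and the fact that $h_i(x,0,0)=O_\eps(1)$, give $|\cH_i(x,\zeta)|\le O_\eps(1)+2n\delta^{1/2}\|\zeta_i\|$ for all $\zeta$. For $\eta\in(0,1]$ the norm $\|\zeta_i\|_\eta$ is finite, so \eqref{Gbound} yields $\|\zeta_i\|_\eta=O_\eps(1)$, uniformly in $\eta$. Letting $\eta\to0$, we obtain $\|\zeta\|_0\le\varrho$ for some $\varrho$ depending only on $\eps$. We use this $\varrho$ in Step 4.

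By \eqref{approx}, \eqref{mild} and Lemma \ref{Lread},
\[
	p_{ii}(x)=\alpha_ie_{k+i}+\sum_{a\in I_i}\langle g_{ia}\rangle_{ia}e_a+O(\eps),\qquad x\in O_{i+1},
\]
where $g_{ia}=\psi(p)M_{ia}(\Omega_{i-1}(\cdot,p))$ with $p=p_{i-1,i-1}$. For $i=1$ and $1\le a\le k$ we have $|g_{ia}|\le1$. In the other cases with $a\ge1$, \eqref{id} gives $|g_{ia}|\le|(p_{i-1,i-1})_a|+O(\eps)$ on $O_i$. We follow each coordinate once round the circle, starting from player $1$ if $a\le k$ and from player $l$ if $a=k+l$. This shows that all coordinates of $p_{ii}$ are at most $1+O(\eps)$ in modulus on $O_{i+1}$. Therefore $\psi(p_{ii})=1$ there, and we may define
\[
	\omega^i(x)=\Omega_i(x,p_{ii}(x)),\qquad x\in O_{i+1}.
\]

\emph{Step 6: there are no other solutions.} Put
\[
	m=f(\omega^n(c_{10})),\qquad\omega=(m,\alpha)\in[-1,1]^d,\qquad\xi=\zeta-\zeta^\omega,
\]
\[
	\mathsf D=\max_i\sup_{x\in O_{i+1}}\|\omega^i(x)-\omega\| .
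\]
We will show that $\mathsf D=0$. On $O_i$, let $\mathsf e_{ia}(x)=M_{ia}(\omega^{i-1}(x))-\mu_{ia}(\omega)$. For $a\ge 1$ this reads
\begin{equation}\label{err}
	\mathsf e_{ia}(x)=\begin{cases}f_a(\omega^n(x))-f_a(\omega^n(c_{10})),& i=1\text{ and }a\le k,\\ \omega^{i-1}_a(x)-\omega_a,&\text{otherwise.}\end{cases}
\end{equation}
In all cases, including $a=0$, we have $\mathsf e_{ia}=O(\mathsf D)$. Subtracting \eqref{family} from \eqref{mild}, and using \eqref{approx} and \eqref{exact}, we get
\[
	\xi_i=\cG_{\delta^4\alpha_i}\Big(\sum_{a\in I_i}\theta_{ia}\mathsf e_{ia}+O_\eps(\delta)\|\xi\|_0\Big).
\]
So $\|\xi\|_0=O_\eps(\mathsf D)$. Inserting this bound and applying Lemma \ref{Lread},
\[
	p_{ii}(x)-p_{ii}^\omega(x)=\sum_{a\in I_i}\langle\mathsf e_{ia}\rangle_{ia}e_a+O(\eps\mathsf D),\qquad x\in O_{i+1}.
\]
By \eqref{id}, the left hand side is $\omega^i(x)-\omega+O(\eps\mathsf D)$. Thus
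\begin{equation}\label{loop}
	\omega^i(x)-\omega=\sum_{a\in I_i}\langle\mathsf e_{ia}\rangle_{ia}e_a+O(\eps\mathsf D),\qquad x\in O_{i+1}.
\end{equation}

The sum in \eqref{loop} does not depend on $x$, so the oscillation of $\omega^n$ is $O(\eps\mathsf D)$. By the first line of \eqref{err} and by \eqref{loop}, $\omega^1_a-\omega_a=O(\eps\mathsf D)$ for $1\le a\le k$. Since $k+l\notin I_l$, \eqref{loop} also gives $\omega^l_{k+l}-\omega_{k+l}=O(\eps\mathsf D)$. The second line of \eqref{err} and \eqref{loop} carry each of these bounds round the circle. Hence $\mathsf D\le C\eps\mathsf D$, with $C$ independent of $\eps$, and $\mathsf D=0$ if $\eps$ was chosen small enough.

It follows that $\xi=0$, so $w=w^\omega$. Moreover $\omega^n(c_{10})=\omega$, so $m=f(m,\alpha)$. The solution is therefore one of those found in Step 4.
\end{proof}

\subsection{Games with two, four or eight players}

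Theorems \ref{Tnec} and \ref{Treal} together give the classification.

\begin{theorem}\label{Tmain}
Let $n\ge2$, and let $\cV$ be a map from $[0,1]^n$ to the subsets of $\bR^n$. The following are equivalent:
\begin{enumerate}[(i)]
\item $\cV$ is the value correspondence of a game satisfying Assumptions \ref{A1} and \ref{A2};
\item $\cV$ is the value correspondence of a separated game;
\item $\cV$ is $k$-representable for some $k$;
\item $\cV$ is $(n+3)$-representable.
\end{enumerate}
\end{theorem}

It remains to decide when the auxiliary variables can be removed altogether.

\begin{theorem}\label{T248}
Let $n\ge2$. The value correspondences of all $n$-player games are $n$-representable if and only if $n\in\{2,4,8\}$. For every other $n$, there is a separated game whose value correspondence is not $n$-representable.
\end{theorem}

\begin{proof}
One direction is in Theorem \ref{Tnec}. For the other, we use a form of Whitney's model of a double point \cite{W}. Write $a_i=2\alpha_i-1$ and $a'=(a_2,\dots,a_n)$, and set
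\[
	\cV(\alpha)=\{(t^2,ta'):t\in\bR,\ t^3-t=a_1\}.
\]
If $\bar t$ is the point of $[-2,2]$ nearest to $t$, then
\[
	(\lambda,t,\alpha)\mapsto(\bar t^{\,2},\ \bar ta',\ 2\bar t-\bar t^{\,3}+a_1)
\]
is an $(n+1)$-representation of $\cV$. So $\cV$ comes from a separated game.

Suppose that $\cV$ has an $n$-representation $f$. The zero set of $g=\lambda-f$ is then the graph $G$ of $\cV$. In the coordinates $(\lambda,a)$, this is the image of the box $M=\{|t^3-t|\le1\}\times[-1,1]^{n-1}$ under the immersion
\[
	(t,a')\mapsto(t^2,\ ta',\ t^3-t,\ a').
\]
The only two points with the same image are $(1,0)$ and $(-1,0)$. The tangent spaces there are spanned by the vectors $(\pm2,0,2,0)$ and $(0,\pm e,0,e)$, $e\in\bR^{n-1}$, so the two sheets cross transversally.

Let $M'$ be the interior of $M$ with these two points removed. At the image of a point of $M'$, take a small $n$-disc transverse to $G$, and consider the degree of $g/\|g\|$ on its boundary. The absolute value of this degree is independent of the disc and locally constant on $M'$. It is constant, because $M'$ is connected.

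For $a=(1/2,0,\dots,0)$ the cubic has exactly one real root, which is simple. The slice $\bR^n\times\{a\}$ thus meets $G$ transversally in a single point. Since $f$ is bounded, $g$ has degree one on large spheres in this slice. So the constant is one.

Near the double point, choose coordinates $(v,v')\in\bR^n\times\bR^n$ in which $G=\{v=0\}\cup\{v'=0\}$. For small $\eta$, the restriction of $g/\|g\|$ to $\{\|v\|=\|v'\|=\eta\}$ is a map $S^{n-1}\times S^{n-1}\to S^{n-1}$ of degree $\pm1$ on both factors. By (T4), $n\in\{2,4,8\}$.
\end{proof}

\begin{remark}
The numbers can be understood as follows. With $n$ rates and $n$ values, two different equilibria may have the same value at an isolated vector of rates. Nearby, the graph of $\cV$ is a union of two sheets $\{v=0\}$ and $\{v'=0\}$. One would like to describe this union by the $n$ equations $vv'=0$, which needs the multiplication of the complex numbers, the quaternions or the octonions.
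\end{remark}

\begin{remark}
The forward process is part of what we construct. For two players, each state $x^i$ can be taken in $\bR^5$. We make no claim about smaller state spaces, generic games or equilibria with memory. Nor do we claim that $n+3$ is the least possible number of unknowns when $n\notin\{2,4,8\}$.
\end{remark}

\section{Vanishing discount with asymmetric agents}

We now look at small rates. The first result shows that uniqueness for every $\alpha\ne0$ says nothing about the limit at $\alpha=0$.

\begin{theorem}\label{Tany}
Let $n\ge2$, and let $v:B\setminus\{0\}\to\bR^n$ be bounded and continuous. There is a separated game in which, for every $\alpha\ne0$, the system \eqref{sys} has exactly one solution, and its value is $v(\alpha)$.
\end{theorem}

\begin{proof}
Let $\bar\lambda$ be the projection of $\lambda$ onto the closed convex hull of the range of $v$, and let $t=\max_i\alpha_i$. The map $f(\lambda,\alpha)=(1-t)\bar\lambda+tv(\alpha)$ is bounded, and extends continuously to $\alpha=0$. Any fixed point lies in the convex hull, and so satisfies $t(v(\alpha)-\lambda)=0$. For $\alpha\neq0$ the only fixed point is therefore $v(\alpha)$, and Theorem \ref{Treal} applies.
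\end{proof}

\begin{remark}
Take $n=2$ and $v(\alpha)=\alpha/(\alpha_1+\alpha_2)$. In both asymmetric games the ergodic player pays $0$ and the discounting player pays $1$, however small the rate. With $v(\alpha)=(\sin(1/\|\alpha\|),0)$ instead, the values do not converge. So the passage to a subsequence in \cite[Section 4]{CF} cannot be avoided, and the convergence theorem of \cite{RZ} does not extend to this setting.
\end{remark}

The limits are nevertheless tied to one another through the ergodic game. Let $E=\cV(0)$ be the set of ergodic values.

\begin{lemma}\label{Less}
In every game, $E$ has a connected component $E_0$ such that each neighbourhood of $E_0$ meets $\cV(\alpha)$ for all sufficiently small $\alpha\in B$.
\end{lemma}

\begin{proof}
Take a representation $f$ from Theorem \ref{Tnec}, and a closed ball containing its range. By Kinoshita's theorem \cite{K}, the fixed point set of $f(\cdot,0)$ has an essential component. That is, each neighbourhood of this component contains a fixed point of every continuous self-map of the ball which is uniformly close enough to $f(\cdot,0)$. Let $E_0$ be the component of $E$ containing its projection.
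\end{proof}

\medskip
For two players, let $D_1$ be the set of limits of sequences $\lambda^j\in\cV(\rho_j,0)$ with $\rho_j\downarrow0$. Define $D_2$ in the same way from $\cV(0,\rho_j)$. Thus $D_i$ consists of the values reached when player $i$ discounts and the other player is ergodic.

\begin{theorem}\label{Ttriple}
Three subsets $E,D_1,D_2$ of $\bR^2$ arise in this way from a two-player game satisfying Assumptions \ref{A1} and \ref{A2} if and only if
\begin{enumerate}[(i)]
\item they are nonempty and compact, with $D_1\cup D_2\subset E$, and
\item some connected component of $E$ meets both $D_1$ and $D_2$.
\end{enumerate}
In that case the game can be chosen separated, with $\cV(\rho,0)=D_1$ and $\cV(0,\rho)=D_2$ for every $\rho\in(0,1]$.
\end{theorem}

\begin{proof}
By Theorem \ref{Tnec} and Brouwer's theorem, $\cV$ has compact graph and nonempty values. This gives (i), and (ii) follows from Lemma \ref{Less}.

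For the converse, identify $\bR^2$ with $\bC$. Let $E_0$ be a component as in (ii), and pick $d_i\in E_0\cap D_i$. A closed curve missing the connected set $E_0$ has the same winding number about $d_1$ and $d_2$. Hence there is a continuous function $\ell$ on $\bC\setminus E_0$ with
\[
	e^{\ell(\lambda)}=\frac{\lambda-d_1}{\lambda-d_2},
\]
and we choose it to be $O(1/|\lambda|)$ at infinity. For $\lambda\notin E_0$ and $s\in[-1,1]$, let $\vartheta(\lambda,s)$ be the point of $[0,1]$ nearest to $\frac12+s/\dist(\lambda,E_0)$, and put
\[
	\Psi(\lambda,s)=(\lambda-d_2)\,e^{\vartheta(\lambda,s)\ell(\lambda)}.
\]
Near any point of $E_0\times(0,1]$ this equals $\lambda-d_1$, and near any point of $E_0\times[-1,0)$ it equals $\lambda-d_2$. So $\Psi$ extends continuously to the complement of $E_0\times\{0\}$. It is defined and nonzero outside the compact set
\[
	\mathcal Z=(E\times\{0\})\cup(D_1\times[0,1])\cup(D_2\times[-1,0]).
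\]
With $s=\alpha_1-\alpha_2$, define
\[
	f(\lambda,\alpha)=\lambda-\dist((\lambda,s),\mathcal Z)\,\frac{\Psi(\lambda,s)}{|\Psi(\lambda,s)|},
\]
and $f=\lambda$ when $(\lambda,s)\in\mathcal Z$. This map is continuous. At infinity the distance is $|\lambda|+O(1)$ and $\Psi/|\Psi|=\lambda/|\lambda|+O(1/|\lambda|)$, so $f$ is bounded. Its fixed point set is $E$, $D_1$ or $D_2$ according as $s$ is zero, positive or negative. Theorem \ref{Treal} completes the proof.
\end{proof}

\begin{remark}
If $E$ is finite, or just totally disconnected, then (ii) says that $D_1\cap D_2\ne\emptyset$. Some ergodic value is then reached whichever player discounts. The two asymmetric games can have disjoint limit sets only if the ergodic game has a continuum of values joining them.
\end{remark}

\begin{remark}
Taking $D_1=D_2=E$, we see that every nonempty compact subset of the plane is the set of ergodic values of a smooth two-player game. Smooth solutions in $\cW^n$ are mild solutions, so the mild solution in Section 3.3 of the arXiv version of \cite{CF}, described there as unique, need not be so.
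\end{remark}

\begin{thebibliography}{99}

\bibitem{A} J.~F. Adams. On the non-existence of elements of Hopf invariant one. \emph{Ann. of Math.}, 72:20--104, 1960.

\bibitem{BF} A.~Bensoussan and J.~Frehse. Ergodic Bellman systems for stochastic games in arbitrary dimension. \emph{Proc. Roy. Soc. London Ser. A}, 449:65--77, 1995.

\bibitem{BG} V.~S. Borkar and M.~K. Ghosh. Stochastic differential games: occupation measure based approach. \emph{J. Optim. Theory Appl.}, 73:359--385, 1992.

\bibitem{CR} P.~Cardaliaguet and C.~Rainer. An example of multiple mean field limits in ergodic differential games. \emph{NoDEA Nonlinear Differential Equations Appl.}, 27(3), 2020.

\bibitem{CZ} A.~Cohen and A.~Zitridis. Turnpike estimates and limiting behavior for $N$-player differential games under displacement monotonicity. arXiv:2611.31906, 2026.

\bibitem{CF} S.~N. Cohen and V.~Fedyashov. Nash equilibria for non zero-sum ergodic stochastic differential games. arXiv:1511.02716, 2015. Published in \emph{J. Appl. Probab.}, 54:977--994, 2017.

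\bibitem{Da} R.~S. Datta. Universality of Nash equilibria. \emph{Math. Oper. Res.}, 28:424--432, 2003.

\bibitem{DHT} A.~Debussche, Y.~Hu, and G.~Tessitore. Ergodic BSDEs under weak dissipative assumptions. \emph{Stochastic Process. Appl.}, 121:407--426, 2011.

\bibitem{Do} A.~Dold. The fixed point index of fibre-preserving maps. \emph{Invent. Math.}, 25:281--297, 1974.

\bibitem{FTV} J.~Flesch, F.~Thuijsman, and O.~J. Vrieze. Average-discounted equilibria in stochastic games. \emph{European J. Oper. Res.}, 112:187--195, 1999.

\bibitem{FHT} M.~Fuhrman, Y.~Hu, and G.~Tessitore. Ergodic BSDEs and optimal ergodic control in Banach spaces. \emph{SIAM J. Control Optim.}, 48:1542--1566, 2009.

\bibitem{GT} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, second edition, 1983.

\bibitem{H} A.~Hatcher. \emph{Algebraic Topology}. Cambridge University Press, 2002.

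\bibitem{K} S.~Kinoshita. On essential components of the set of fixed points. \emph{Osaka Math. J.}, 4:19--22, 1952.

\bibitem{KS} U.~Koschorke and B.~Sanderson. Self-intersections and higher Hopf invariants. \emph{Topology}, 17:283--290, 1978.

\bibitem{LP} E.~Lehrer and A.~Pauzner. Repeated games with differential time preferences. \emph{Econometrica}, 67:393--412, 1999.

\bibitem{MC} A.~Mas-Colell. On the equilibrium price set of an exchange economy. \emph{J. Math. Econom.}, 4:117--126, 1977.

\bibitem{P} P.~Pol\'a\v{c}ik. Imbedding of any vector field in a scalar semilinear parabolic equation. \emph{Proc. Amer. Math. Soc.}, 115:1001--1008, 1992.

\bibitem{R} D.~F. Redaelli. Long-time and large-population limits of displacement monotone linear-quadratic Nash systems. arXiv:2609.31091, 2026.

\bibitem{RZ} J.~Renault and B.~Ziliotto. Limit equilibrium payoffs in stochastic games. \emph{Math. Oper. Res.}, 45:889--895, 2020.

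\bibitem{S} J.-P. Serre. Homologie singuli\`ere des espaces fibr\'es. \emph{Ann. of Math.}, 54:425--505, 1951.

\bibitem{V} G.~Vigeral. A zero-sum stochastic game with compact action sets and no asymptotic value. \emph{Dyn. Games Appl.}, 3:172--186, 2013.

\bibitem{W} H.~Whitney. The self-intersections of a smooth $n$-manifold in $2n$-space. \emph{Ann. of Math.}, 45:220--246, 1944.

\end{thebibliography}

\end{document}
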